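\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bg}{\bar{\gamma}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Optimal investment with finitely many bits]{Optimal investment with finitely many bits about future stock prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bank and Dolinsky computed what a noisy preview of future prices is worth to an investor with exponential utility in the Bachelier model with linear temporary price impact. We ask how much of this value survives when the preview is seen only by an informant who can send finitely many bits, while the investor observes the drivers of the price in real time. We work in the limit of small price impact, with previews whose reach is bounded from below. For a noisy preview we find the value as an explicit function of the bit rate. It attains the full value at a finite critical rate, proportional to the noise level. For a noiseless preview, one bit per preview window gives the full value to leading order. If the noiseless preview covers the whole horizon, we also determine the exact order of the loss from using a single bit.
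\end{abstract}
\maketitle

\begin{description}
\item[Mathematics Subject Classification (2020)] 91G10, 93E20, 94A34
\item[Keywords] value of information, exponential utility maximization, noisy price signals, temporary price impact, rate-limited control
\end{description}

\section{Introduction}\label{sec:1}

Advance knowledge of prices often reaches a trader in condensed form, as a rating, a rounded price target or an advice to buy. By contrast, the investors of Bank, Dolinsky and R\'asonyi~\cite{BDR} and of Bank and Dolinsky~\cite{BD} see a whole stretch of a future Brownian path, which is an infinite amount of information. Temporary price impact as in~\cite{AC} keeps the value of such a preview finite, and these papers compute it for exponential utility. It is natural to ask how many bits of the preview are needed to earn this value, and what fewer bits are worth.

For frictionless markets and logarithmic utility, the link between bits and money goes back to Kelly~\cite{K}. It was developed in continuous time in~\cite{PK,AIS}. Monetary values of a given initial signal under other utilities are studied in~\cite{ABS,CCF}. With price impact, \cite{BDR,BD} and, for a stationary mean-variance criterion, \cite{Sm} also take the signal as given. We are not aware of earlier work that determines the value of the best message of a given size under price impact.

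The present paper does this in the model of~\cite{BD}, in the limit of small impact. An informant sees the preview, whose reach is bounded from below, and sends one of $N$ message sequences. The investor observes the price and its drivers only as they unfold. Let $\gamma$ be the correlation between signal and price, $\bg=\sqrt{1-\gamma^2}$, and let $\rho$ be the risk-liquidity ratio. For $0<\gamma<1$ we show that $r\sqrt\rho$ nats per unit of time secure asymptotically the fraction
\[
1-\frac{\big((\bg-r)^+\big)^2}{\bg^2+2r+r^2}
\]
of the preview's certainty equivalent, and that no code does better. The full value is thus reached at the finite rate $\bg\sqrt\rho$. For $\gamma=1$ this threshold vanishes, and much more is true. If the informant knows the entire price path, her knowledge is worth an amount of order $\sqrt\rho$, and the best single bit loses only an amount of exact order $(\log\rho)^2$.

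Our problem is related to control under communication constraints. Data-rate theorems and rate-cost tradeoffs \cite{TM,KH,ACK} concern an encoder who observes the system causally and a controller who depends on her for knowledge of the present state. Here the controller knows the present and the bits describe the future. Closer to our setting, Martins, Dahleh and Doyle~\cite{MDD} bound, through a Bode-type integral, what a preview sent over a channel of finite capacity can achieve. Our information pattern is that of source coding with feedforward \cite{WM,Pr}, with an exponential trading criterion in place of an average distortion.

Mathematically, the noisy case rests on one pathwise identity, which yields both the upper bound and the matching code. The code quantizes a single number per window and feeds it into an unstable linear equation. This device is due to Schalkwijk and Kailath~\cite{SK} and, in source coding, to Pradhan~\cite{Pr}. In the noiseless case we bound the best of $N$ strategies from below by a mixture whose weights diffuse. For these weights we borrow Eldan's stochastic localization~\cite{E}. The matching upper bound uses Yor's entropy formula~\cite{Y} and Hardy's inequality.

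Section~\ref{sec:2} sets up the problem. Section~\ref{sec:3} contains the two theorems and their interpretation, and Section~\ref{sec:4} proves them.

\section{Problem formulation}\label{sec:2}

We use the market of~\cite{BD}. Interest rates are zero and the stock price is
\[
S_t=S_0+\mu t+\sigma(\gamma W'_t+\bg W_t),\qquad t\in[0,T],
\]
where $W,W'$ are independent Brownian motions, $\mu\in\mathbb R$, $\sigma>0$, $\gamma\in(0,1]$ and $\bg=\sqrt{1-\gamma^2}$. Trading at rate $\phi$ from a given position $\Phi_0\in\mathbb R$ leads to the holdings $\Phi_t=\Phi_0+\int_0^t\phi_sds$ and the profit
\[
V^\phi=\Phi_0(S_T-S_0)+\int_0^T\Big(\phi_t(S_T-S_t)-\frac\Lambda2\phi_t^2\Big)dt
=\int_0^T\Phi_t\,dS_t-\frac\Lambda2\int_0^T\phi_t^2dt,
\]
where $\Lambda>0$ measures price impact. Integrals of absolutely continuous processes are always defined pathwise, by integration by parts.

Let $(\cF_t)$ be the augmented filtration of $(S,W')$. The preview is described by
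\[
\cG_t=\cF_t\vee\sigma(W'_u,\ u\le\tau(t)),
\]
with $\tau:[0,T]\to[0,T]$ nondecreasing and right-continuous. We assume throughout that, for some $\Delta>0$,
\begin{equation}\label{eq:reach}
\tau(t)\ge(t+\Delta)\wedge T,\qquad t\in[0,T].
\end{equation}
Put $J=\lceil T/\Delta\rceil$ and split $[0,T]$ into $J$ \emph{windows} of equal length. At the start of a window, the preview shows $W'$ at least up to its end. Let $\cA_\infty$ be the class of $(\cG_t)$-optional $\phi$ with $\int_0^T\phi_t^2dt<\infty$ a.s. These are the strategies of~\cite{BD}.

Now suppose that only an informant has access to $(\cG_t)$. A \emph{briefing} consists of finitely many deterministic dates $t_j$ and finite-valued, $\cG_{t_j}$-measurable \emph{tips} $I_j$. Its \emph{size} is the number of values of the vector $I=(I_j)$. A briefing of size $N$ thus takes $\log_2N$ bits, or $\log N$ nats. Let $\cA_N$ consist of those $\phi\in\cA_\infty$ which are optional for the filtration $\cF_t\vee\sigma(I_j:t_j\le t)$ of some briefing of size at most $N$. By a monotone class argument, any such strategy can be written as
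\begin{equation}\label{eq:books}
\phi=\sum_{i}\mathbf 1_{\{I=i\}}\phi^i\qquad dt\otimes\P\text{-a.e.}
\end{equation}
with at most $N$ $(\cF_t)$-progressive processes $\phi^i$, which we call \emph{books}.

For absolute risk aversion $\alpha>0$, we study the certainty equivalents
\[
c_N=-\frac1\alpha\log\frac{\inf_{\phi\in\cA_N}\E[\exp(-\alpha V^\phi)]}{\inf_{\phi\in\cA_1}\E[\exp(-\alpha V^\phi)]},\qquad N\in\{1,2,\dots,\infty\}.
\]
So $0=c_1\le c_2\le\dots\le c_\infty$, and $c_\infty$ is the value of the signal computed in~\cite{BD}. We write
\[
\rho=\alpha\sigma^2/\Lambda,\qquad\kappa=\sqrt\rho\,T.
\]
All limits refer to $\Lambda\downarrow0$, that is $\kappa\to\infty$, with the other model parameters fixed.

\begin{Remark}
The investor learns $W'_t$ at time $t$, as she does in~\cite{BD} when $\tau(t)=t$. On its own this is worthless, but our code for $\gamma<1$ uses it. For an investor who sees only $S$ and the tips, our upper bounds remain valid; we do not claim the matching lower bound when $\gamma<1$. For $\gamma=1$ the two settings coincide.
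\end{Remark}

\section{Main results and their financial-economic interpretation}\label{sec:3}

For $0<\gamma<1$ define the continuous function
\[
F(r)=\frac{\gamma^2r}{\bg^2+2r+r^2}\quad\text{for }0\le r\le\bg,\qquad F(r)=\frac{1-\bg}2\quad\text{for }\bg\le r\le\infty.
\]

\begin{Theorem}\label{thm:1}
Let $0<\gamma<1$ and assume~\eqref{eq:reach}.
\begin{enumerate}
\item[(i)] For every $\Lambda>0$ and every $N\le\infty$,
\[
\alpha c_N\le\min\Big\{\kappa F\Big(\frac{\log N}\kappa\Big)+\frac{\gamma^2}{\bg^2},\ \frac{\gamma^2}{\bg^2}\log N\Big\}.
\]
\item[(ii)] For every $r\in(0,\bg]$ there is $C=C(r,\gamma,J)$ such that, for all large $\kappa$,
\[
\log N\ge r\kappa+C\log\kappa\quad\text{implies}\quad\alpha c_N\ge\kappa F(r)-C.
\]
\end{enumerate}
In particular, if $\kappa\to\infty$ and $(\log N)/\kappa\to r\in[0,\infty)$, then
\begin{equation}\label{eq:fraction}
\frac{\alpha c_N}{\kappa}\to F(r)\qquad\text{and}\qquad\frac{c_N}{c_\infty}\to1-\frac{\big((\bg-r)^+\big)^2}{\bg^2+2r+r^2}.
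\end{equation}
\end{Theorem}

\begin{Theorem}\label{thm:2}
Let $\gamma=1$ and $\kappa\to\infty$.
\begin{enumerate}
\item[(i)] Under~\eqref{eq:reach}, one binary tip at the start of each window gives
\[
\frac\kappa2-O\big((\log\kappa)^3\big)\le\alpha c_{2^J}\le\alpha c_\infty\le\frac\kappa2.
\]
\item[(ii)] Let $\tau\equiv T$, so that $\alpha c_\infty=\frac12\log\cosh\kappa$. If $N=N(\kappa)\ge2$ and $n:=\log N=o(\log\kappa)$, then
\[
1-o(1)\le\frac{16\,n}{(\log\kappa)^2}\,\alpha(c_\infty-c_N)\le\Big(1+\frac{42}{\sqrt n}\Big)e^{1/\sqrt n}+o(1).
\]
Hence $c_\infty-c_2$ has exact order $(\log\kappa)^2$. If in addition $N\to\infty$, then $\alpha(c_\infty-c_N)\sim(\log\kappa)^2/(16\log N)$.
\end{enumerate}
\end{Theorem}

We add some comments on these results. First, the threshold $\log N=\bg\kappa$ corresponds to $\bg\sqrt\rho$ nats per unit of time, whatever the reach of the preview. A better signal therefore needs \emph{fewer} bits. The number $\bg\sqrt\rho$ already appears in~\cite{BD}, as the exponent in the weights with which the investor averages her price forecasts. In our code it is the rate at which an error in the transmitted number is amplified. For the values $\gamma=0.7$ and $\rho=0.49$ used for illustration in~\cite{BD}, it amounts to about $0.72$ bits per unit of time.

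Second, $F$ is concave, so there are decreasing returns to bits, in contrast to the increasing returns to signal quality observed in~\cite{BD}. The first nats are each worth the signal-to-noise ratio $F'(0)=\gamma^2/\bg^2$, in units of $1/\alpha$. By~\eqref{eq:fraction}, half the critical rate secures the fraction $1-\bg/(4+5\bg)\ge8/9$ of the full value.

Third, it is the noise that makes many bits necessary. For any $\gamma<1$, the value of a fixed number of bits stays bounded as the market becomes liquid. For $\gamma=1$, a fixed number of bits is worth asymptotically as much as the whole preview.

Finally, here is a heuristic reason why one bit can be so valuable. Take $\mu=S_0=\Phi_0=0$ and $\sigma=\Lambda=1$. The contrarian strategy $\phi=-S$ earns $\frac12\int_0^TS_t^2dt-S_T\int_0^TS_tdt$. The first term has the same law as the profit of an omniscient investor. The second is an unwanted linear exposure to $S_T$. The right to pick, with hindsight, the better of a long and a short book is a free straddle, and it insures this exposure. This mechanism is about the certainty equivalent under exponential utility, which is driven by unfavorable paths. We make no claim about expected profits or other utilities.

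\section{Proofs}\label{sec:4}

Section~\ref{ss:red} normalizes the parameters. Section~\ref{ss:id} derives a pathwise identity, from which Sections~\ref{ss:up1} and~\ref{ss:low1} obtain the two halves of Theorem~\ref{thm:1}. For Theorem~\ref{thm:2}, Section~\ref{ss:up2} bounds the value of an arbitrary briefing and Section~\ref{ss:low2} constructs good ones. We write $\cE$ for the stochastic exponential. We repeatedly use that $\cE(\int u\,dW)$ is a martingale if $\sup_t\E[\exp(\varepsilon u_t^2)]<\infty$ for some $\varepsilon>0$, by Novikov's criterion on short intervals.

\subsection{Normalization}\label{ss:red}

\begin{Lemma}
The numbers $\alpha c_N$ coincide with those of the model with $\alpha=\sigma=\Lambda=1$, $\mu=S_0=\Phi_0=0$, horizon $\kappa$ and time shift $\sqrt\rho\,\tau(\cdot/\sqrt\rho)$.
\end{Lemma}

\begin{proof}
Let the deterministic position $\Phi^*$ solve $\Lambda\ddot\Phi^*=\alpha\sigma^2\Phi^*-\mu$ with $\Phi^*_0=\Phi_0$ and $\dot\Phi^*_T=0$, and let $V^*$ be its profit. For $\Phi=\Phi^*+\Psi$, integration by parts gives
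\[
V^\phi=V^*+\sigma\int_0^T\Psi_t\big(\gamma\,dW'_t+\bg\,dW_t+\alpha\sigma\Phi^*_tdt\big)-\frac\Lambda2\int_0^T\dot\Psi_t^2dt.
\]
Under the probability with density proportional to $e^{-\alpha V^*}$, the processes $W'+\gamma\alpha\sigma\int\Phi^*dt$ and $W+\bg\alpha\sigma\int\Phi^*dt$ are independent Brownian motions. Deterministic shifts change neither the filtrations nor the classes $\cA_N$, and the factor $\E[e^{-\alpha V^*}]$ cancels in $c_N$. It remains to multiply time by $\sqrt\rho$ and positions by $\alpha\sigma\rho^{-1/4}$.
\end{proof}

From now on we work in the normalized model, where windows have length $L=\kappa/J$. For $\phi\in\cA_1$ we have $\E[V^\phi]\le0$, so $\phi=0$ is optimal there and
\[
c_N=\sup_{\phi\in\cA_N}\big(-\log\E[e^{-V^\phi}]\big).
\]

\subsection{A pathwise identity}\label{ss:id}

We split off the noise by writing
\begin{equation}\label{eq:split}
e^{-V^\phi}=Z\,e^{-\Gamma_\kappa},
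\end{equation}
where
\[
Z=\exp\Big(-\bg\int_0^\kappa\Phi\,dW-\frac{\bg^2}2\int_0^\kappa\Phi^2dt\Big),\qquad
\Gamma_t=\gamma\int_0^t\Phi\,dW'-\frac12\int_0^t(\bg^2\Phi^2+\phi^2)\,ds.
\]
Given an interval $[a,b]$ and a continuous deterministic function $\chi$ on it, define
\begin{gather*}
d\Xi=-(1-\gamma\chi)\Xi\,dt+\chi\,dW',\qquad\Xi_a=0,\\
dB=dW'+\gamma\Xi\,dt,\qquad Y=\cE\Big(-\gamma\int_a^\cdot\Xi\,dW'\Big).
\end{gather*}
As $\Xi$ is Gaussian, $d\Q=Y_b\,d\P$ defines a probability. Under $\Q$, the processes $B$ and $W$ are independent $(\cF_t)$-Brownian motions on $[a,b]$. Since $d\Xi=-\Xi\,dt+\chi\,dB$,
\begin{equation}\label{eq:OU}
\Xi_b\text{ is centered Gaussian under }\Q,\text{ with variance at most }\tfrac12\max\chi^2.
\end{equation}

\begin{Lemma}\label{lem:id}
Let $k\in C^1[a,b]$ be deterministic and let $\Phi$ be absolutely continuous with square-integrable derivative $\phi$, not necessarily adapted. With $D=\Phi-\Xi$ and $\delta=\phi+\Xi$,
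\begin{align*}
d\Big(\Gamma+\log Y-\frac{\Phi^2}2+\frac{1+k}2D^2\Big)
={}&\frac{1+k}2\chi^2dt+\big(\gamma-(1+k)\chi\big)D\,dB\\
&+\Big(kD\delta-\frac{\delta^2}2-\frac{\bg^2-\dot k}2D^2\Big)dt.
\end{align*}
\end{Lemma}

\begin{proof}
Here $\int D\,dB=\int\Phi\,dB-\int\Xi\,dB$. It\^o's formula is needed only for $\Xi^2$, because $\Phi^2$ and $\Phi\Xi$ obey the ordinary product rule. So adaptedness of $\Phi$ plays no role. Using $\gamma^2+\bg^2=1$ and $\Phi+\phi=D+\delta$, we get
\begin{align*}
d\big(\Gamma+\log Y-\tfrac12\Phi^2\big)
&=\gamma D\,dB+\tfrac12\big(\gamma^2D^2-(\Phi+\phi)^2\big)dt\\
&=\gamma D\,dB-\big(\tfrac12\bg^2D^2+D\delta+\tfrac12\delta^2\big)dt.
\end{align*}
Since $dD=\delta\,dt-\chi\,dB$,
\[
d\big(\tfrac12(1+k)D^2\big)=\big(\tfrac12\dot kD^2+(1+k)(D\delta+\tfrac12\chi^2)\big)dt-(1+k)\chi D\,dB.
\]
Adding the two equations proves the claim.
\end{proof}

\subsection{The upper bound for noisy signals}\label{ss:up1}

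We prove Theorem~\ref{thm:1}(i). Fix $r\in[0,\bg]$ and put
\[
w=\bg^2+2r+r^2,\qquad\chi=\frac{2\gamma r}w,\qquad\lambda=\frac w\gamma,\qquad\beta=\frac{\gamma^2(\bg^2-r^2)}{w^2}.
\]
One checks that
\begin{equation}\label{eq:alg}
\gamma-(1+r)\chi=\beta\lambda,\qquad\bg^2-r^2=\beta\lambda^2,\qquad\tfrac12(1+r)\chi^2=F(r)-\beta r.
\end{equation}
Let $\phi\in\cA_N$ with $\E[e^{-V^\phi}]<\infty$. We apply Lemma~\ref{lem:id} on $[0,\kappa]$ with $k\equiv r$ and use
\[
rD\delta-\frac{\delta^2}2\le\frac{r^2}2D^2,\qquad\frac{\Phi^2}2-\frac{1+r}2D^2\le\frac{1+r}{2r}\,\Xi^2.
\]
For $r=0$ we have $\Xi=0$ and $D=\Phi$, and the last expression is read as $0$. This gives
\begin{equation}\label{eq:path}
\Gamma_\kappa+\log Y_\kappa\le\big(F(r)-\beta r\big)\kappa+\frac{1+r}{2r}\,\Xi_\kappa^2+\beta\log U,
\end{equation}
where $U=\exp\big(\lambda\int_0^\kappa D\,dB-\frac12\lambda^2\int_0^\kappa D^2dt\big)$.

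Next we show that $\E[Z\,|\,W']=1$. We have $\frac14\int_0^\kappa\phi^2dt\le-V^\phi+\int_0^\kappa(S_\kappa-S_t)^2dt$. By the Cauchy--Schwarz inequality, $\int_0^\kappa\phi^2dt$ therefore has a finite exponential moment, and hence so does $\sup_t\Phi_t^2$. Thus $\cE(-\bg\int\Phi\,dW)$ is a martingale in the filtration $\cF_t\vee\sigma(W')$, as needed. It follows that $d\widetilde\Q=Z\,d\Q$ is a probability under which $W'$ has the same law as under $\Q$.

Suppose $N<\infty$, and let $Z^i,U^i$ be built from the book $\phi^i$ in~\eqref{eq:books}. Their product is the terminal value of the stochastic exponential of an $((\cF_t),\Q)$-local martingale. Hence
\[
\E_{\widetilde\Q}[U]=\sum_i\E_\Q\big[\mathbf 1_{\{I=i\}}Z^iU^i\big]\le N.
\]
If $\phi^i$ fails to be square integrable off $\{I=i\}$, stop it when $\int(\phi^i)^2dt$ reaches a large level and use Fatou's lemma.

By~\eqref{eq:split}, $\E[e^{-V^\phi}]=\E_{\widetilde\Q}[\exp(-\Gamma_\kappa-\log Y_\kappa)]$. Now \eqref{eq:path}, \eqref{eq:OU} and two applications of Jensen's inequality yield
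\begin{equation}\label{eq:tangent}
c_N\le\kappa F(r)+\beta(\log N-r\kappa)+\frac{\gamma^2r(1+r)}{w^2}.
\end{equation}
For $r=\bg$ we have $\beta=0$, so $U$ is not needed and the bound also holds for $N=\infty$, without the middle term. The last term is at most $\gamma^2/\bg^2$, because $w\ge\bg^2$ and $w\ge r(1+r)$. The choices $r=\bg\wedge(\kappa^{-1}\log N)$ and $r=0$ give the two asserted bounds. \qed

\subsection{Construction of a code for noisy signals}\label{ss:low1}

We prove Theorem~\ref{thm:1}(ii). Fix $r\in(0,\bg]$ and consider one window, shifted to $[0,L]$, with $L\ge3$. Constants $C$ depend only on $r$ and $\gamma$. On $[1,b]$, where $b=L-1$, define $\Xi$ and $Y$ as in Section~\ref{ss:id} from
\[
k_t=\frac{\bg^2+r^2}{2r}+3e^{-2r(t-1)},\qquad\chi_t=\frac\gamma{1+k_t}.
\]
For $x\in\mathbb R$, book $x$ is the $(\cF_t)$-adapted round trip
\[
\Phi_t=xt\ \text{ on }[0,1],\qquad\phi=r\Phi-(1+r)\Xi\ \text{ on }[1,b],\qquad\Phi_t=(L-t)\Phi_b\ \text{ on }[b,L].
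\]
Solving the linear equation gives
\[
\Phi_b=e^{r(b-1)}(x-\hat x),\qquad\hat x=(1+r)\int_1^be^{-r(t-1)}\Xi_t\,dt.
\]
The informant knows $\hat x$ at the start of the window. If $|\hat x|\le L$, she rounds it towards zero to a point $x\in e^{-rL}\mathbb Z$ and sends $x$, which ensures $|\Phi_b|\le1$. Otherwise she tells the investor not to trade in this window. The tip takes at most $2Le^{rL}+2$ values.

On $[1,b]$ every book satisfies $\delta=rD$. Since $\dot k=\bg^2+r^2-2rk$ and $(1+k)\chi=\gamma$, the last two terms in Lemma~\ref{lem:id} vanish. Hence
\[
\Gamma_b-\Gamma_1=-\log Y_b+\int_1^b\frac{\gamma^2\,dt}{2(1+k_t)}+\frac{k_1}2x^2+\frac{\Phi_b^2}2-\frac{1+k_b}2D_b^2.
\]
The integrand converges exponentially fast to $F(r)$, so the integral is at least $F(r)L-C$. Put $\zeta=\int_0^1t\,dW'_t$ and $\zeta'=\int_b^L(L-t)\,dW'_t$. On $\{|\hat x|\le L\}$ we have, using $k_1\ge3$,
\[
\Gamma_1+\frac{k_1}2x^2\ge\gamma x\zeta+\frac{x^2}2\ge-\frac{\zeta^2}2,\qquad
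\Gamma_L-\Gamma_b\ge-|\zeta'|-1,\qquad D_b^2\le\frac32\Xi_b^2+3.
\]
On this event, therefore,
\[
e^{-\Gamma_L}\le Ce^{-F(r)L}\cdot e^{\zeta^2/2}\cdot e^{|\zeta'|}\cdot Y_b\exp\big(\tfrac34(1+k_b)\Xi_b^2\big).
\]
The three random factors are independent. The first two have finite expectations because $\zeta$ and $\zeta'$ have variance $1/3$. As $\chi$ is increasing, \eqref{eq:OU} gives $(1+k_b)\Var_\Q(\Xi_b)\le1/2$, so the third has expectation at most $2$.

Under $\P$ we have $\Var(\Xi_t)\le t$. So $\hat x$ is centered Gaussian with variance bounded uniformly in $L$, and $\P(|\hat x|>L)\le2e^{-L^2/C}$. On this event $\Gamma_L=0$. Altogether,
\[
\E[e^{-\Gamma_L}]\le Ce^{-F(r)L}.
\]

Use this scheme in each of the $J$ windows. The briefing has size at most $(2Le^{rL}+2)^J$. The position depends on $W'$ only, so $\E[Z\,|\,W']=1$, and the increments of $\Gamma$ over different windows are independent. By~\eqref{eq:split}, $\E[e^{-V^\phi}]\le C^Je^{-F(r)\kappa}$, which proves~(ii).

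Finally, (i), (ii) and the continuity of $F$ give the first limit in~\eqref{eq:fraction}, as well as $c_\infty/\kappa\to F(\bg)$. The second limit follows from $F(r)/F(\bg)=2(1+\bg)r/(\bg^2+2r+r^2)$ for $r\le\bg$. \qed

\subsection{The upper bound for noiseless signals}\label{ss:up2}

From here on $\gamma=1$, so $S=W'$. We write $\ell=\log\kappa$ and $n=\log N$. Every strategy satisfies $V^\phi\le\frac12\int_0^\kappa(S_\kappa-S_t)^2dt$, and equality is attainable if $\tau\equiv\kappa$. By the Cameron--Martin formula,
\begin{equation}\label{eq:CM}
c_\infty\le\tfrac12\log\cosh\kappa\le\kappa/2,
\end{equation}
with equality in the first step if $\tau\equiv\kappa$. The lower estimate in Theorem~\ref{thm:2}(ii) is thus a consequence of the next lemma.

\begin{Lemma}
If $N\ge2$ and $n=o(\ell)$, then $c_N\le\kappa/2-(1-o(1))\,\ell^2/(16n)$.
\end{Lemma}

\begin{proof}
Put
\[
\lambda=\frac\ell{8n},\qquad a_t=\frac\lambda{\lambda+t},\qquad\varepsilon=\frac1\kappa,\qquad\beta_t=\coth(\kappa+\varepsilon-t).
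\]
Let $X$ solve $dX=-a\beta X\,dt-(1-a)\,dS$ with $X_0=0$, and let $d\Q=\cE(\int\beta X\,dS)_\kappa\,d\P$. Then $B=S-\int\beta X\,dt$ is a $\Q$-Brownian motion, and
\[
dX=-\beta X\,dt-(1-a)\,dB,\qquad S_\kappa-S_t=X_t-X_\kappa+\int_t^\kappa a\,dB.
\]
The first equation gives
\begin{equation}\label{eq:Xend}
\E_\Q[X_\kappa^2]\le\int_0^\kappa\frac{\sinh^2\varepsilon}{\sinh^2(\kappa+\varepsilon-t)}\,dt\le e^{-\varepsilon}\sinh\varepsilon\le\frac1\kappa.
\end{equation}
It also shows that $\E_\Q[X_\kappa|\cF_t]$ is $X_t$ times a number in $[0,1]$. Hence $|\E_\Q[S_\kappa-S_t|\cF_t]|\le|X_t|$.

Let $\phi\in\cA_N$ have briefing $I$, and put $\cK_t=\cF_t\vee\sigma(I)$. By Jensen's inequality and pointwise maximization over $\phi_t$,
\begin{align}
-\log\E[e^{-V^\phi}]&\le\frac12\E_\Q\int_0^\kappa\Big(\beta_t^2X_t^2+\E_\Q[S_\kappa-S_t|\cK_t]^2\Big)dt\notag\\
&\le\frac12\E_\Q\int_0^\kappa(\beta_t^2+1)X_t^2\,dt+\frac12\|R\|^2.\label{eq:dual}
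\end{align}
Here $R_t=\E_\Q[S_\kappa|\cK_t]-\E_\Q[S_\kappa|\cF_t]$, which is orthogonal to $L^2(\cF_t,\Q)$, and $\|\cdot\|$ is the norm of $L^2(dt\otimes\Q)$.

Since $\dot\beta=\beta^2-1$, It\^o's formula for $\beta X^2$ bounds the first term in~\eqref{eq:dual}, for large $\kappa$, by
\[
\frac12\int_0^\kappa\beta(1-a)^2dt\le\frac12\int_0^\kappa\big(\beta-1+(1-a)^2\big)dt\le\frac\ell2+\frac\kappa2-\lambda(\ell-\log\lambda)+\frac\lambda2.
\]

For the second term we use the following result of~\cite{Y}; see also~\cite{AIS}. If a Brownian filtration is enlarged at time $0$ by a finite-valued random variable $I$, then $B-\int b\,dt$ is a Brownian motion in the enlarged filtration, for a drift $b$ such that $\frac12\|b\|^2$ is at most the entropy of $I$. In our case $\|b\|^2\le2n$, and
\[
R_t=\E_\Q\Big[\int_t^\kappa a_sb_s\,ds\,\Big|\,\cK_t\Big]-\big(\E_\Q[X_\kappa|\cK_t]-\E_\Q[X_\kappa|\cF_t]\big).
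\]
Hardy's inequality states that $\int_0^\infty(\int_t^\infty f\,ds)^2dt\le4\int_0^\infty t^2f(t)^2dt$. Together with $ta_t\le\lambda$ and~\eqref{eq:Xend}, it gives $\|R\|\le2\lambda\sqrt{2n}+1$. Therefore
\[
c_N\le\frac\kappa2-\lambda\ell+4\lambda^2n+O(\ell+\lambda\log\lambda)=\frac\kappa2-\frac{\ell^2}{16n}+o\Big(\frac{\ell^2}n\Big).\qedhere
\]
\end{proof}

\subsection{Construction of codes for noiseless signals}\label{ss:low2}

The informant will name the most profitable of $N$ books. Its profit dominates any weighted average of the books' profits, and the weights can be moved without paying for price impact.

Consider $(\cF_t)$-adapted books $\Phi^1,\dots,\Phi^N$ on an interval $[0,L]$, with running profits $V^i_t=\int_0^t\Phi^idS-\frac12\int_0^t(\phi^i)^2ds$. For a probability vector $p$ on $\{1,\dots,N\}$, we write $\av\cdot$ and $\Var_p$ for the mean and variance over the label $i$.

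\begin{Lemma}\label{lem:mix}
Let $p$ be an adapted process of probability vectors, $G$ an It\^o process and $u$ a progressive process with $\int_0^Lu^2dt<\infty$. Put $dB=dS-u\,dt$ and suppose that
\[
dp^i=z^i\,dB,\qquad dG=\eta\,dB+\psi\,dt.
\]
With $\chi=\sum_iz^i\Phi^i$, suppose further that
\begin{equation}\label{eq:u}
\av\phi=-\av\Phi,\qquad u=\eta-(1-\chi)\av\Phi-\sum_iz^iV^i.
\end{equation}
Then
\begin{align*}
\max_iV^i_L\ge{}&-\log\cE\Big(\int u\,dS\Big)_L+\frac L2+\Big[G+\frac12\av\Phi^2\Big]_0^L\\
&-\int_0^L\Big(\frac12(1-\chi)^2+\frac12\Var_p(\phi)+\psi\Big)dt.
\end{align*}
\end{Lemma}

\begin{proof}
The product rule gives $d\av\Phi=-\av\Phi\,dt+\chi\,dB$ and
\[
d\av V=\av\Phi\,dS+\sum_iz^iV^i\,dB+\Big(\chi-\frac12\av\Phi^2-\frac12\Var_p(\phi)\Big)dt.
\]
Moreover, $d\log\cE(\int u\,dS)=u\,dB+\frac12u^2dt$. By~\eqref{eq:u}, the $dB$-terms cancel in the differential of $\av V-\frac12\av\Phi^2-G+\log\cE(\int u\,dS)$. What remains is
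\[
\Big(\frac12\big(u+\av\Phi\big)^2+\frac12-\frac12(1-\chi)^2-\frac12\Var_p(\phi)-\psi\Big)dt.
\]
Drop the first square, integrate, and use $\max_iV^i_L\ge\av V_L$.
\end{proof}

Both of our codes have the following form. Put $m=\av i$ and $v=\Var_p(i)$. All books start from the same position and trade at the rates
\begin{equation}\label{eq:rates}
\phi^i=-\av\Phi+(i-m)\dot H,
\end{equation}
for an absolutely continuous \emph{spread} $H$ with $H_0=0$. Then $\Phi^{i+1}-\Phi^i=H$ and $\Var_p(\phi)=v\dot H^2$. The weights start from the uniform distribution. Between time $1$ and a stopping time $\nu$ they move according to
\begin{equation}\label{eq:z}
z^i=\frac{p^i(i-m)}{vH},\qquad\text{so that }\chi=1.
\end{equation}
Outside $[1,\nu]$, both $p$ and $G$ are constant, so that $\chi=0$.

On $[1,\nu]$, we will specify $\dot H$ and $G$ as functions of $(t,p,H)$ that are smooth in $(p,H)$. With $u$ defined by~\eqref{eq:u}, this gives a stochastic differential equation for $(p,H,(\Phi^i),(V^i))$, driven by $S$, with locally Lipschitz coefficients. Our choice of $\nu$ will keep $z$, $\eta$ and $\dot H$ bounded. Then positions and trading rates are bounded by Gronwall's lemma, so the $V^i$ and $u$ cannot explode. Hence there is a strong solution, and the books are $(\cF_t)$-adapted.

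\begin{proof}[Proof of Theorem~\ref{thm:2}(i)]
Consider one window, shifted to $[0,L]$, and two books. Write $\pi$ for the weight of the second book and put
\[
\lambda=4\log L,\qquad s_t=t\wedge(L-t),\qquad H_t=\lambda\,(s_t\wedge\sqrt{s_t}).
\]
Equation~\eqref{eq:z} reads $d\pi=dB/H$. Let $\nu$ be the minimum of $L-1$ and the time at which $\pi$ hits $\{0,1\}$. On $[1,\nu]$ set
\[
G_t=L\exp\Big(\frac{\lambda^2}2\int_t^{L-1}\frac{ds}{H_s^2}\Big)\frac{\cosh(\lambda(\pi_t-\frac12))}{\cosh(\lambda/2)}.
\]
Then $\psi=0$ and $G_0=G_1=L^2/(2\cosh(2\log L))\le1$. If $\nu<L-1$, then $G_L\ge L$. So in all cases $\frac12\int_0^L(1-\chi)^2dt\le1+G_L$. Also $v\le1/4$ and $\int_0^L\dot H^2dt=O((\log L)^3)$. Lemma~\ref{lem:mix} gives
\[
\max(V^1_L,V^2_L)\ge-\log\cE\Big(\int u\,dS\Big)_L+\frac L2+\Big[\frac12\av\Phi^2\Big]_0^L-C(\log L)^3
\]
for large $L$, with a universal constant $C$.

Since $H_L=0$, both books end the window with the same position, which does not depend on the tip. We restart the construction from this position in the next window, with uniform weights. In each window the investor follows the better book, which the informant can name at its start. On summing over the windows, the terms $\av\Phi^2$ telescope, and
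\[
V^\phi\ge-\log\cE\Big(\int u\,dS\Big)_\kappa+\frac\kappa2-CJ\ell^3.
\]
A stochastic exponential has expectation at most $1$, so $c_{2^J}\ge\kappa/2-CJ\ell^3$. The upper bound is~\eqref{eq:CM}.
\end{proof}

To reach the sharp order, we let the spread react to the entropy $h=-\sum_ip^i\log p^i$ that is left in the weights. We need two elementary estimates.

\begin{Lemma}\label{lem:ent}
Every probability vector $p$ on $\{1,\dots,N\}$ satisfies $h^2\le32v$. If $p$ is positive and $i\mapsto\log p^i$ is concave, then $\Var_p(\log p)\le7$.
\end{Lemma}

\begin{proof}
Let $i_0$ be an integer nearest to $m$. For integers $i$ we have $|i-i_0|\le(i-i_0)^2\le4(i-m)^2$. Gibbs' inequality against a two-sided geometric law gives, for every $y>0$,
\[
h\le y\av{|i-i_0|}+\log\coth(y/2)\le4yv+2/y.
\]
Optimizing over $y$ proves the first claim.

Now let $i_*$ be a mode of $p$ and put $U_i=\log(p^{i_*}/p^i)\ge0$. Let $i'$ be the midpoint of $i$ and $i_*$, rounded towards $i_*$. Convexity gives $U_{i'}\le U_i/2$, and the map $i\mapsto i'$ is at most three-to-one. Hence
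\[
\av{e^{U/2}}=p^{i_*}\sum_ie^{-U_i/2}\le\sum_ip^{i'}\le3.
\]
As $U^2\le16e^{-2}e^{U/2}$, we get $\Var_p(\log p)\le\av{U^2}\le48e^{-2}<7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}(ii)]
Only the upper estimate remains. We use a single window, so $L=\kappa$. Put $M=\sqrt n$ and $K=\frac14(1+42/M)$. For $h>0$ define
\[
g(h)=\frac Kh\,e^{M/h},\qquad q(h)=\frac1h+\frac M{h^2},\qquad f=\frac q2+7q^2.
\]
Then $g'=-qg$. Since $0\le-q'\le q^2$, we have $0\le g''\le2q^2g$. With $y=M/h$, the bounds $(1+y)e^{-y}\le1$ and $y(1+y)^2e^{-y}\le3$ give $f/g\le(\frac12+\frac{21}M)/K=2$. Thus
\begin{equation}\label{eq:fg}
-\tfrac12g'+\tfrac72g''\le fg,\qquad\tfrac12f^2\le fg.
\end{equation}

Let $H_t=t/N$ on $[0,1]$ and write $\theta=\log(\sqrt\kappa\,\ell^5/H)$. On $[1,\nu]$ set
\[
\dot H=\frac{\theta f(h)}{vH},\qquad G=\theta^2g(h),
\]
and keep $H$ constant after $\nu$. Here $\nu$ is the first time $t\ge1$ at which $h=1/(2\ell)$, or $\theta=1$, or $t=\kappa$. The initial values are $h_1=n$ and
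\[
\theta_1=\ell/2+5\log\ell+n=(1+o(1))\,\ell/2.
\]
On $[1,\nu]$ we have $H\ge1/N$ and, by Lemma~\ref{lem:ent}, $1/v\le128\ell^2$. So $z^i/p^i$, $\eta$ and $\dot H$ are bounded there, as required.

\emph{The drift of $G$.} By~\eqref{eq:z}, $p^i=N^{-1}\cE\big(\int_1^\cdot\frac{i-m}{vH}dB\big)$ on $[1,\nu]$. So $p$ stays positive and $\log p^i$ is a concave quadratic function of $i$. It\^o's formula gives
\[
dh=-\frac{\av{(i-m)\log p^i}}{vH}\,dB-\frac{dt}{2vH^2}.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:ent}, the squared diffusion coefficient is at most $7/(vH^2)$. Moreover, $\dot\theta=-\theta f/(vH^2)$ and $\Var_p(\phi)=\theta^2f^2/(vH^2)$. By~\eqref{eq:fg},
\begin{equation}\label{eq:super}
\frac12\Var_p(\phi)+\psi\le\frac{\theta^2}{vH^2}\Big(\frac12f^2-2fg-\frac12g'+\frac72g''\Big)\le0\qquad\text{on }[1,\nu].
\end{equation}

\emph{The stopping time.} On $[1,\nu]$ we have $\theta=O(\ell)$, $f(h)=O(\ell^5)$ and $1/v=O(\ell^2)$. Hence $\frac d{dt}H^2=2\theta f/v=O(\ell^8)$ and $H^2=O(\kappa\ell^8)$, with deterministic constants. For large $\kappa$, the process $\theta$ therefore stays above $1$. So if $\nu<\kappa$, then $h_\nu=1/(2\ell)$, and
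\[
G_\kappa=G_\nu\ge2K\ell\,e^{2M\ell}\ge\kappa,
\]
because $2M\ge2\sqrt{\log2}>1$.

\emph{Conclusion.} Consider the integral in Lemma~\ref{lem:mix}. The interval $[0,1]$ contributes at most $1$, as $v\le N^2$. The interval $[1,\nu]$ contributes at most $0$, by~\eqref{eq:super}. The interval $[\nu,\kappa]$ contributes $(\kappa-\nu)/2\le G_\kappa$. Hence
\[
\max_iV^i_\kappa\ge-\log\cE\Big(\int u\,dS\Big)_\kappa+\frac\kappa2-1-\theta_1^2g(n).
\]
The informant names the best book at time $0$, so $c_N\ge\kappa/2-1-\theta_1^2g(n)$. With~\eqref{eq:CM} we obtain
\[
c_\infty-c_N\le1+\theta_1^2g(n)=(1+o(1))\Big(1+\frac{42}{\sqrt n}\Big)e^{1/\sqrt n}\,\frac{\ell^2}{16n}.\qedhere
\]
\end{proof}

\end{document}
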